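# Sharp Asymmetry Conditions for Binary-Reduced Losses in Noisy-Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric losses are a standard tool for training classifiers on noisy labels. Hu and Ma recently built multiclass losses by averaging a univariate base function over pairs of classes. They proved these binary-reduced losses asymmetric when a derivative ratio of the base function obeys a bound that depends on the label distribution. Under symmetric noise with $K\ge3$ classes, their bound equals $1$. In this paper, we determine the best possible bound for every $K$ and every label distribution with a dominant label. Under symmetric noise of rate $\eta$, it equals $(K-1)/\eta-1$. For a large class of base functions, we further show that one univariate inequality is necessary and sufficient for asymmetry, whereas the general problem is coNP-hard. We also find the optimal bound for softmax outputs and derive a linear excess risk bound.

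## 1 Introduction

Classifiers are often trained on data in which many labels are wrong. One remedy is a loss whose risk minimizer is unaffected by the corruption. Symmetric losses [2], [3] were the first general family of this kind. Zhou et al. [4] later introduced asymmetric losses, whose noisy conditional risk is minimized at the one-hot vector of the most likely label.

Hu and Ma [1] construct such losses from univariate base functions in two ways. Target Separation treats each class probability on its own. Binary Reduction applies a base function $g$ to the pairwise probabilities $u_t/(u_t+u_i)$. Let $w_1>w_2\ge\dots\ge w_K$ be the label probabilities. Their main theorem on Binary Reduction [1, Theorem 4.5] gives asymmetry if $g$ is nonincreasing and

$$|g'(1-p)|\le k\,|g'(p)|\qquad(0\le p\le1)\tag{1}$$

holds with $k=k_0:=\min\{w_i/w_j: i<j,\ w_j>0\}$.

This condition is restrictive. If two wrong labels have the same positive probability, then $k_0=1$, however small that probability is. Condition (1) then forces $g(p)+g(1-p)$ to be constant, so only symmetric binary losses are covered. Moreover, the theorem uses the value assigned to pairs with $u_t=u_i=0$, which a softmax network never outputs.

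We address both limitations. Our contributions are the following:

- We replace $k_0$ by an explicit constant $\kappa^*$ and prove, for every weight vector, that no larger constant works. The new condition needs neither differentiability nor monotonicity.
- We give a necessary and sufficient univariate criterion for a class of base functions that includes all those satisfying (1) with $k=2$. Among convex base functions, this class is exactly the range of validity of the criterion. For unrestricted base functions, deciding asymmetry is coNP-hard.
- For softmax outputs, we show that the optimal constant is $w_1/w_2$. We apply the results to the base functions and the combined loss of [1].

Section 2 reviews related work, and Section 3 fixes the setting. Section 4 presents the results, all of which are proved in the Appendix.

## 2 Related Work

The noise tolerance of symmetric losses was studied in [2], [3]. Such losses can be produced by normalization [5] or by subtracting a label-independent term [6]. For losses that depend only on the probability of the observed label, Zhou et al. [4] gave a sufficient condition for asymmetry through a ratio $r$, and a necessary condition through a ratio $r_u$. Passive asymmetric losses [7] and variation-bounded losses [8] continue this line. These criteria concern losses that separate over coordinates and do not apply to Binary Reduction.

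Written in logits, a binary-reduced loss is a pairwise comparison loss. Zhang [9] studied the consistency of this family, and Wang and Scott [10] analyzed its hinge member. Consistency asks that the correct class receive the largest score, which is weaker than asymmetry. Minimizing a pairwise risk also resembles minimizing a pair potential, for which hardness results are known in other settings [11].

Our analysis builds on the construction of [1]. The ratio $\kappa$ below is the reciprocal of $r_u$ from [4], and the idea of testing an edge of the simplex also comes from that work. Exchanging two coordinates is a standard device in order-preservation proofs [9].

## 3 Preliminaries

### 3.1 Problem Definition

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Let $\mathcal U$ be the probability simplex in $\mathbb R^K$, with vertices $\mathbf e_i$. Its subset $\mathcal U^\circ$ of positive vectors is the range of the softmax. Write $p_{ij}=u_i/(u_i+u_j)$.

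Each input $\mathbf x$ has one true label $y$ and receives label $j$ with probability $\eta_{\mathbf x,j}$. We call these probabilities, or any positive multiple of them, the weights. We number the classes so that class 1 is the true one, and assume

$$w_1>w_2\ge\dots\ge w_K\ge0,\qquad w_2>0.$$

Put $T=\sum_{j\ge3}w_j$, and set $w_3=0$ if $K=2$. The noise is *symmetric* if $w_2=\dots=w_K$. At noise rate $\eta$, this means $w_1=1-\eta$ and $w_2=\eta/(K-1)$.

### 3.2 Binary Reduction and Noise Risk

**Definition 3.1 (Binary-Reduced Loss [1]).** A *base function* is a continuous $g:[0,1]\to[0,1]$ with $g(0)=1$, $g(1)=0$ and $g>0$ on $[0,1)$. Given $\xi\ge0$, set

$$\mathcal L(\mathbf u,t)=\frac1{K-1}\sum_{i\ne t}\ell(u_t,u_i),\qquad
\ell(u_t,u_i)=\begin{cases}g(p_{ti}),&u_t+u_i>0,\\ \xi,&u_t+u_i=0.\end{cases}$$

Theorem 4.5 of [1] assumes that the binary loss is largest at $0$ and smallest at $1$, and that $\xi$ is its smallest value. After an affine normalization, this is the case $\xi=0$. Positivity of $g$ on $[0,1)$ says precisely that $\mathbf e_t$ is the only minimizer of $\mathcal L(\cdot,t)$.

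The clean and noisy risks of a classifier $f$ are $R(f)=\mathbb E\,\mathcal L(f(\mathbf x),y)$ and $\tilde R(f)=\mathbb E\,\mathcal L(f(\mathbf x),\tilde y)$, where $\tilde y$ is the observed label. At a fixed input we use

$$F(\mathbf u)=(K-1)\sum_iw_i\mathcal L(\mathbf u,i),\qquad P_{ij}=w_ig(p_{ij})+w_jg(p_{ji}).$$

### 3.3 Asymmetric Losses

**Definition 3.2 (Asymmetric Loss [4]).** A loss $L$ is *asymmetric* on $\mathbf w$ if $\mathbf e_1$ is the unique minimizer of $\sum_iw_iL(\mathbf u,i)$ over $\mathcal U$.

For $K\ge3$, binary-reduced losses are discontinuous at the vertices. We therefore also consider a version that does not involve $\xi$.

**Definition 3.3 (Softmax-Asymmetric Loss).** A loss $L$ is *softmax-asymmetric* on $\mathbf w$ if every minimizing sequence of $\sum_iw_iL(\mathbf u,i)$ over $\mathcal U^\circ$ converges to $\mathbf e_1$.

## 4 Methodology

### 4.1 Method Overview

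Our conditions involve two numbers and one function:

$$\kappa=\sup_{0\le p<1}\frac{1-g(1-p)}{g(p)}\in[1,\infty],\qquad
\delta=\max_{0\le p\le1}\,[1-g(p)-g(1-p)]\in[0,1),$$

$$V(p)=w_1g(p)+w_2g(1-p)-w_2 .$$

If $g$ is nonincreasing and satisfies (1), then $kg(p)+g(1-p)$ is nonincreasing and equals $1$ at $p=1$. Hence (1) implies $\kappa\le k$. We call $g$ *centered* if $g(p)+g(1-p)\ge2g(1/2)$ for all $p$. Every convex base function is centered.

The argument of [1] requires each pair of classes to favor its heavier member. We instead allow some pairs to fail and add up their contributions. This gives an optimal bound because a single base function and a single prediction can be worst for all pairs at once.

### 4.2 Optimal Ratio Condition

We first restrict the predictions that must be compared with $\mathbf e_1$.

**Lemma 4.1.** $\mathcal L$ is asymmetric if and only if $F(\mathbf u)>F(\mathbf e_1)$ for every $\mathbf u$ with support $[m]$, $2\le m\le K$. The non-strict inequalities hold if and only if $\mathbf e_1$ is a minimizer. For such $\mathbf u$,

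$$F(\mathbf u)-F(\mathbf e_1)=\sum_{i<j\le m}P_{ij}+B_m,\tag{2}$$

where

$$B_m=[m+\xi(K-m-1)]\sum_{j>m}w_j-[1+\xi(K-2)]\sum_{j>1}w_j .$$

We next bound the pair terms. For $i<j$ and $k\ge1$, let

$$M_{ij}(k)=\min\Big\{w_j,\ \frac{w_i+w_j}{k+1}\Big\}.$$

**Lemma 4.2.**

1. If $\kappa\le k$, then $P_{ij}\ge M_{ij}(k)$ whenever $u_i,u_j>0$. The inequality is strict if $\kappa<k$ and $w_j>0$.
2. Suppose $k>1$ is not a ratio of two weights. There are smooth base functions $g_\varepsilon$, with $g_\varepsilon'<0$ and satisfying (1), such that at $\mathbf u\propto\mathbf w$ we have $P_{ij}\to M_{ij}(k)$ as $\varepsilon\to0$, for all $i<j$ with $w_i>0$.

These lemmas lead to the functions

$$\Phi_m(k)=\sum_{i<j\le m}M_{ij}(k)+B_m,\qquad \Phi(k)=\min_{2\le m\le K}\Phi_m(k).$$

The function $\Phi$ is continuous, nonincreasing, and negative for large $k$. It does not depend on $g$. The following theorem is our main result.

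**Theorem 4.1.** If $\Phi(1)<0$, no base function makes $\mathcal L$ asymmetric on $\mathbf w$. Otherwise, let $\kappa^*=\max\{k\ge1:\Phi(k)\ge0\}$.

1. If $\kappa<\kappa^*$, then $\mathcal L$ is asymmetric. If $\kappa=\kappa^*$, then $\mathbf e_1$ still minimizes $F$.
2. For every $k>\kappa^*$, there is a smooth, strictly decreasing base function satisfying (1) for which $\mathbf e_1$ does not minimize $F$.

Minimizers are assumed unique throughout [1]. Under that convention, $\kappa^*$ is exactly the largest constant that can be placed in (1). The next corollary compares it with $k_0\le w_1/w_2$.

**Corollary 4.1.**

1. If $\xi=0$, then $\kappa^*$ exists and $\kappa^*\ge w_1/w_2$, with equality if and only if $w_3=0$.
2. If $\xi=0$ and the noise is symmetric with rate $\eta$, then $\kappa^*=(K-1)/\eta-1$.
3. If $\xi=1/2$ and the noise is not symmetric, no base function makes $\mathcal L$ asymmetric.

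The improvement over [1] is thus strict whenever at least two wrong labels occur. Table 1 gives examples.

Part 3 applies to the symmetric binary-reduced losses of [1], which have $\xi=g(1/2)=1/2$. The implication from symmetry to asymmetry invoked there therefore fails for these losses on the closed simplex. Corollary 4.2 below shows that they are nevertheless softmax-asymmetric.

**Table 1.** Thresholds for $k$ in (1), with $\xi=0$. The last column comes from Theorem 4.4.

| Weights | $k_0$ of [1] | Optimal, $\kappa^*$ | Optimal for softmax |
|---|---|---|---|
| Symmetric, $K=10$, $\eta=0.8$ | 1 | 10.25 | 2.25 |
| Symmetric, $K=100$, $\eta=0.8$ | 1 | 122.75 | 24.75 |
| $(0.5,0.3,0.2)$ | 3/2 | 3 | 5/3 |

### 4.3 Necessary and Sufficient Conditions

An individual base function may give an asymmetric loss even when $\kappa>\kappa^*$. The next theorem decides this through a single inequality. We use the convention $\infty\cdot0=0$.

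**Theorem 4.2.** Let $\xi=0$. Suppose that $\delta\max\{3,\kappa\}\le1$ or that $\kappa w_3\le w_2$. Then $\mathcal L$ is asymmetric if and only if

$$V(p)+T>0\qquad\text{for all }0<p<1.\tag{3}$$

The first hypothesis does not involve the weights, and it holds whenever $\kappa\le2$. The second holds in every case covered by [1, Theorem 4.5], and for every $g$ when there is only one wrong label. Under either hypothesis, classes $3,\dots,K$ matter only through their total weight.

For centered base functions, the first hypothesis cannot be relaxed, but symmetric noise can still be treated completely.

**Theorem 4.3.** Let $\xi=0$, let $K\ge3$, and let $g$ be centered.

1. Condition (3) characterizes asymmetry for all weights if and only if $\delta\max\{3,\kappa\}\le1$.
2. Under symmetric noise, $\mathcal L$ is asymmetric if and only if $V(p)+g(1/2)\,T>0$ for all $0<p<1$.

For example, take the convex base function with slope $-2k/(k+1)$ on $[0,1/2]$ and slope $-2/(k+1)$ on $[1/2,1]$. It has $\kappa=k$ and $\delta=(k-1)/(k+1)$. Hence the range $\kappa\le2$ cannot be enlarged.

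### 4.4 Softmax Outputs

Part of the gain in $\kappa^*$ comes from the value $\xi=0$. The following theorem identifies the part that remains for softmax networks.

**Theorem 4.4.**

1. If $V>0$ on $(0,1)$, and in particular if $\kappa<w_1/w_2$, then $\mathcal L$ is softmax-asymmetric.
2. The condition $V>0$ on $(0,1)$ is also necessary if $w_3=0$, or if $g$ is centered and the noise is symmetric.
3. For every $\mathbf w$ and every $k>w_1/w_2$, some smooth, strictly decreasing base function satisfying (1) gives a loss that is not softmax-asymmetric.

Thus the ratios among wrong labels play no role in the optimal softmax constant. When only a lower bound on $w_1/w_2$ is known, the two notions of asymmetry coincide and can be characterized for every base function.

**Corollary 4.2.** Let $\xi=0$ and $c>1$. The following are equivalent.

1. $\mathcal L$ is asymmetric on all weights with $w_1\ge cw_2$.
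2. $\mathcal L$ is softmax-asymmetric on all weights with $w_1\ge cw_2$.
3. $c\,g(p)+g(1-p)>1$ for all $0<p<1$.

In particular, either property holds for all weights if and only if $g(p)+g(1-p)\ge1$ for all $p$.

The same argument controls the clean risk of approximate minimizers under instance-dependent noise.

**Corollary 4.3.** Suppose $\eta_{\mathbf x,y}-\kappa\max_{j\ne y}\eta_{\mathbf x,j}\ge\Delta>0$ almost surely. Let $\tilde R^\circ$ be the infimum of $\tilde R$ over measurable classifiers with values in $\mathcal U^\circ$. Every such classifier satisfies

$$R(f)\le\big(\tilde R(f)-\tilde R^\circ\big)/\Delta .$$

For each $g$, the factor $1/\Delta$ is optimal already for one input with $w_3=0$ and $\Delta=w_1-\kappa w_2$.

### 4.5 Hardness of the General Problem

One might hope for an efficient exact test covering all base functions and all fixed weights. No such test exists unless $\mathrm P=\mathrm{NP}$.

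**Theorem 4.5.** With $g$ and the list of weights given as rational input, the following problems are coNP-hard, even under symmetric noise.

1. Deciding asymmetry when $\xi=0$ and $g$ is a polynomial with $g'<0$ on $[0,1]$.
2. Deciding softmax-asymmetry when $g$ is piecewise linear and strictly decreasing with $\kappa\le1+\varepsilon$, for any fixed $\varepsilon>0$.

### 4.6 Instantiation of Robust Functions

The losses BEF and BQF of [1] use the base derivatives

$$f_1(x)=\alpha e^{\beta(x-\gamma)^2},\qquad f_2(x)=\alpha(x-\gamma)^2+\beta,$$

where $0\le\gamma\le1$ and the parameters make the function negative on $[0,1]$.

**Corollary 4.4.** Let $\xi=0$, and let $g'$ be a positive multiple of $f\in\{f_1,f_2\}$.

1. If $|f(0)|\le|f(1)|$, then $\mathcal L$ is asymmetric and softmax-asymmetric on all weights.
2. If $|f(0)|>|f(1)|$, then $g$ is centered.
3. If $f=f_2$ and $\max|f|\le3\min|f|$ on $[0,1]$, then (3) characterizes asymmetry for all weights.

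Together with Theorems 4.3 and 4.4, this settles the binary-reduced terms of both families under symmetric noise, for all parameter values.

The training loss of [1] is $\lambda\mathcal L_{TS}+\mu\mathcal L$, where

$$\mathcal L_{TS}(\mathbf u,t)=h(u_t)-a\sum_{i\ne t}h(u_i),\qquad a\ge0.$$

Its analysis there requires both summands to be asymmetric. In fact, either can compensate for the other. Normalize $\sum_iw_i=1$, put $c_i=w_i-a(1-w_i)$, and define

$$s_h=\min_{j\ge2}\ \min_{x,z\in[0,1]}\,[c_jh'(z)-c_1h'(x)],\qquad s_g=\inf_{0\le p<1}\frac{V(p)}{1-p}.$$

The hypothesis of [1, Theorem 4.2] is $s_h\ge0$, and that of [1, Theorem 4.5] implies $s_g\ge0$.

**Theorem 4.6.** Let $g$ and $h$ be nonincreasing and continuously differentiable, and let $\lambda\ge0$ and $\mu>0$. Then $\lambda\mathcal L_{TS}+\mu\mathcal L$ is softmax-asymmetric if

$$\Gamma:=\lambda s_h+\frac{\mu}{K-1}\min\Big\{s_g,\frac K2s_g\Big\}>0 .$$

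Suppose in addition that $g$ and $h$ are convex, the noise is symmetric, $c_2\ge0$ and $s_g\ge0$. Then the loss is not softmax-asymmetric when $\Gamma<0$.

## 5 Conclusion

We determined the optimal ratio condition for the asymmetry of binary-reduced losses, both on the closed simplex and for softmax outputs. We also gave exact univariate criteria for broad classes of base functions and showed that the unrestricted problem is coNP-hard. All results concern expected risk. Whether the newly admitted base functions train better on finite samples is an empirical question that we have not examined.

## References

[1] P. Hu and J. Ma, "Robust losses from univariate base functions for noisy-label learning," arXiv:2607.16768, 2026.

[2] B. van Rooyen, A. Menon, and R. C. Williamson, "Learning with symmetric label noise: The importance of being unhinged," *NeurIPS*, 2015.

[3] A. Ghosh, H. Kumar, and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," *AAAI*, 2017.

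[4] X. Zhou, X. Liu, J. Jiang, X. Gao, and X. Ji, "Asymmetric loss functions for learning with noisy labels," *ICML*, 2021.

[5] X. Ma, H. Huang, Y. Wang, S. Romano, S. Erfani, and J. Bailey, "Normalized loss functions for deep learning with noisy labels," *ICML*, 2020.

[6] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère, "Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels," arXiv:2605.20347, 2026.

[7] J. Wang et al., "Joint asymmetric loss for learning with noisy labels," *ICCV*, 2025.

[8] J. Wang et al., "Variation-bounded loss for noise-tolerant learning," *AAAI*, 2026.

[9] T. Zhang, "Statistical analysis of some multi-category large margin classification methods," *JMLR*, vol. 5, pp. 1225–1251, 2004.

[10] Y. Wang and C. Scott, "Weston-Watkins hinge loss and ordered partitions," *NeurIPS*, 2020.

[11] A. B. Adib, "NP-hardness of the cluster minimization problem revisited," arXiv:cs/0509016, 2005.

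[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

## Appendix A: Proofs for Section 4.2

**Proof of Lemma 4.1.** Let $\mathbf u$ have $m$ nonzero coordinates. If $u_i=0$, then $(K-1)\mathcal L(\mathbf u,i)=m+\xi(K-m-1)\ge m$. If $u_j>0$, then $(K-1)\mathcal L(\mathbf u,j)$ is the sum of $g(p_{ji})$ over the other indices $i$ in the support, so it is at most $m-1$.

These formulas give (2). They also give $F(\mathbf e_j)=[1+\xi(K-2)]\sum_{i\ne j}w_i$, which exceeds $F(\mathbf e_1)$ for $j\ne1$.

Suppose $i<j$ and $u_i=0<u_j$. Exchanging these coordinates exchanges the losses of labels $i$ and $j$ and preserves all other losses. The larger loss moves to the smaller weight, so $F$ does not increase. Finitely many exchanges move the support to $[m]$. ∎

**Proof of Lemma 4.2.** For part 1, put $x=g(p_{ij})$ and $z=g(p_{ji})$. Both are positive. By the definition of $\kappa$, we have $kx+z\ge1$ and $x+kz\ge1$, strictly if $\kappa<k$.

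If $w_i\ge kw_j$, then $P_{ij}\ge w_j(kx+z)\ge w_j$. Otherwise $k>1$, and

$$P_{ij}=\frac{kw_i-w_j}{k^2-1}(kx+z)+\frac{kw_j-w_i}{k^2-1}(x+kz)\ge\frac{w_i+w_j}{k+1},$$

since both coefficients are positive. The same estimates give the claim on strictness.

For part 2, choose a closed interval $I\subset(1/2,1)$ around $k/(k+1)$ that contains none of the numbers $w_i/(w_i+w_j)$. Let $b$ be a smooth probability density supported in $I$. For $0\le\varepsilon<1$, set

$$g_\varepsilon(p)=\varepsilon(1-p)+\frac{1-\varepsilon}{k+1}\int_p^1[b(x)+kb(1-x)]\,dx .$$

For $\varepsilon>0$, this is a base function with negative derivative. It satisfies (1), because $k\ge1$ and $b(1-p)+kb(p)\le k[b(p)+kb(1-p)]$.

Let $p=w_i/(w_i+w_j)\ge1/2$. If $w_i<kw_j$, then $p$ lies to the left of $I$, and $g_0(p)=g_0(1-p)=1/(k+1)$. If $w_i>kw_j$, then $p$ lies to the right of $I$, so $g_0(p)=0$ and $g_0(1-p)=1$. In both cases $w_ig_0(p)+w_jg_0(1-p)=M_{ij}(k)$. ∎

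**Proof of Theorem 4.1.** Suppose $\Phi_m(1)<0$, and take $\mathbf u\propto(1,\varepsilon,\dots,\varepsilon^{m-1},0,\dots,0)$. For every $g$, we have $P_{ij}\to w_j=M_{ij}(1)$ as $\varepsilon\to0$. By (2), $F(\mathbf u)<F(\mathbf e_1)$ for small $\varepsilon$.

Now let $\kappa\le\kappa^*$, and let $\mathbf u$ have support $[m]$ with $m\ge2$. Lemma 4.2(1) gives

$$F(\mathbf u)-F(\mathbf e_1)\ge\Phi_m(\kappa^*)\ge0 .$$

If $\kappa<\kappa^*$, the term $P_{12}$ makes the first inequality strict. Lemma 4.1 yields part 1.

For part 2, decrease $k$ slightly if necessary, so that it is not a ratio of weights and still exceeds $\kappa^*$. Choose $m$ with $\Phi_m(k)<0$. We may assume $w_m>0$, since $\Phi_m$ does not change once $m$ reaches the number of positive weights. Take $\mathbf u\propto(w_1,\dots,w_m,0,\dots,0)$ and $g=g_\varepsilon$. By Lemma 4.2(2), $F(\mathbf u)-F(\mathbf e_1)\to\Phi_m(k)<0$. ∎

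**Proof of Corollary 4.1.** For $\xi=0$ and $k=w_1/w_2$, we have $M_{1j}(k)=w_j$. Hence

$$\Phi_m(k)=\sum_{2\le i<j\le m}M_{ij}(k)+(m-1)\sum_{j>m}w_j\ge0 .$$

If $w_3>0$, this is positive for every $m\ge2$, so $\kappa^*>w_1/w_2$ by continuity. If $w_3=0$, then $\Phi=M_{12}-w_2$, so $\kappa^*=w_1/w_2$.

For $\xi=0$, $\mathbf w=(c,1,\dots,1)$ and $k\ge c$,

$$\Phi_m(k)=(m-1)\Big[\frac{c+m-1}{k+1}+K-m-1\Big].$$

This is positive for $m<K$. For $m=K$, it is nonnegative exactly when $k\le c+K-2$. Substituting $c=(1-\eta)(K-1)/\eta$ proves part 2.

Finally, for $\xi=1/2$,

$$\Phi_K(1)=\sum_{j\ge2}\Big(j-1-\frac K2\Big)w_j=-\frac12\sum_{2\le i<j\le K}(w_i-w_j),$$

which is negative unless the noise is symmetric. ∎

## Appendix B: Proofs for Section 4.3

For $i<j$, put $V_{ij}=P_{ij}-w_j=w_ig(p_{ij})-w_j[1-g(p_{ji})]$. The definitions give

$$V_{ij}\ge-\delta w_j,\qquad V_{ij}\ge0\ \text{ if }\kappa w_j\le w_i,\qquad V_{1j}\ge V(p_{1j}).\tag{4}$$

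Since $w_1>w_2$, we also have $V>-\delta w_2$ on $(0,1)$. For $\xi=0$ and support $[m]$, collecting the coefficient of each $w_j$ in (2) gives

$$F(\mathbf u)-F(\mathbf e_1)=V(p_{12})+T+\sum_{j=3}^mC_j+(m-2)\sum_{j>m}w_j,\tag{5}$$

where $C_j=(j-3)w_j+\sum_{i<j}V_{ij}$.

**Proof of Theorem 4.2.** For $m=2$, positivity of (5) is exactly (3). Hence (3) is necessary for every $g$. Assume (3), and let $m\ge3$.

Suppose first that $\kappa w_3\le w_2$. By (4), $V_{1j},V_{2j}\ge0$ for $j\ge3$. Thus $C_j\ge(j-3)(1-\delta)w_j\ge0$, and (5) is positive.

Otherwise $\delta\le1/3$, $\kappa\delta\le1$, and $w_3>w_2/\kappa\ge\delta w_2$. For $j\ge4$,

$$C_j\ge[j-3-(j-1)\delta]\,w_j\ge0 .$$

Therefore

$$F(\mathbf u)-F(\mathbf e_1)>w_3-\delta w_2+V_{13}+V_{23}.$$

With $\mathbf u$, $w_1$ and $w_2$ fixed, the right side is an affine function of $w_3\in[\delta w_2,w_2]$. At $w_3=\delta w_2$, it is nonnegative by (4), because $\kappa\delta\le1$. At $w_3=w_2$, it is at least $(1-3\delta)w_2\ge0$. It is thus nonnegative throughout, and Lemma 4.1 applies.

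For the remark following the theorem, let $\kappa\le2$. Adding $2g(p)+g(1-p)\ge1$ and $g(p)+2g(1-p)\ge1$ gives $\delta\le1/3$. ∎

**Proof of Theorem 4.3.** One direction of part 1 is Theorem 4.2. For the other, note that $2g(1/2)=1-\delta$, and that (3) holds whenever $T\ge\delta w_2$.

If $\delta>1/3$, take $\mathbf w=(1+\varepsilon,1,1,0,\dots,0)$ and $\mathbf u\propto(1,1,1,0,\dots,0)$. Then (3) holds, but (5) tends to $1-3\delta<0$ as $\varepsilon\to0$.

If $\kappa\delta>1$, choose $p<1$ with $g(p)<\delta[1-g(1-p)]$. Necessarily $p>0$. Take $\mathbf w=(1+\varepsilon,1,\delta,0,\dots,0)$ and $\mathbf u\propto(p,p,1-p,0,\dots,0)$. Again (3) holds, but (5) tends to $2\big(g(p)-\delta[1-g(1-p)]\big)<0$.

For part 2, scale $w_2=1$, so that $T=K-2$ and $B_m=(m-1)(K-m-1)$. Since $P_{ij}\ge2g(1/2)$ for $2\le i<j$, identity (2) gives

$$F(\mathbf u)-F(\mathbf e_1)\ge\sum_{j=2}^m\big[V(p_{1j})+(m-2)g(\tfrac12)+K-m\big]\ge\sum_{j=2}^m\big[V(p_{1j})+g(\tfrac12)T\big].$$

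Both inequalities are equalities at $\mathbf u\propto(p,1-p,\dots,1-p)$ for $0<p<1$. This proves both directions. ∎

## Appendix C: Proofs for Section 4.4

On $\mathcal U^\circ$ we have $F=\sum_{i<j}P_{ij}$. Let $F^\circ$ be its infimum there. For $\mathbf u\in\mathcal U^\circ$ and $0<\theta\le1$, set $\mathbf u^\theta=(1-\theta)\mathbf e_1+\theta\mathbf u$. The terms $P_{ij}$ with $i,j\ge2$ do not depend on $\theta$, while $P_{1j}\to w_j$ as $\theta\to0$. Hence

$$F(\mathbf u)-F^\circ\ge F(\mathbf u)-\lim_{\theta\to0}F(\mathbf u^\theta)=\sum_{j\ge2}V_{1j}\ge\sum_{j\ge2}V(p_{1j}).\tag{6}$$

The definition of $\kappa$ also gives

$$V(p)\ge(w_1-\kappa w_2)\,g(p).\tag{7}$$

**Proof of Theorem 4.4.** In part 1, $V$ is continuous and positive on $[0,1)$, since $V(0)=w_1-w_2$. By (6), every $p_{1j}$ tends to $1$ along a minimizing sequence, so $\mathbf u\to\mathbf e_1$. The case $\kappa<w_1/w_2$ follows from (7).

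For part 2, suppose $V\le0$ somewhere in $(0,1)$. Since $V(0)>0=V(1)$, the function $V$ has a minimizer $p^*\in(0,1)$. If $w_3=0$, then

$$F(\mathbf u)=w_2+V(p_{12})+\sum_{j\ge3}[w_1g(p_{1j})+w_2g(p_{2j})].\tag{8}$$

Thus any sequence in $\mathcal U^\circ$ tending to $(p^*,1-p^*,0,\dots,0)$ is minimizing. If $g$ is centered and the noise is symmetric, then $\mathbf u\propto(p^*,1-p^*,\dots,1-p^*)$ minimizes every $P_{ij}$, and hence $F$. Softmax-asymmetry fails in both cases.

For part 3, we may again assume that $k$ is not a ratio of weights. Take $g=g_\varepsilon$. Letting $\mathbf u$ tend to $\mathbf w/\sum_iw_i$ within $\mathcal U^\circ$, Lemma 4.2(2) gives

$$F^\circ\le\sum_{i<j}M_{ij}(k)+o(1)\qquad(\varepsilon\to0).$$

On the other hand, $P_{12}\to w_2$ as $\mathbf u\to\mathbf e_1$. For every $\varepsilon$, Lemma 4.2(1) therefore gives

$$\liminf_{\mathbf u\to\mathbf e_1,\ \mathbf u\in\mathcal U^\circ}F(\mathbf u)\ge\sum_{i<j}M_{ij}(k)+w_2-M_{12}(k).$$

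Since $k>w_1/w_2$, we have $w_2-M_{12}(k)>0$. For small $\varepsilon$, no minimizing sequence tends to $\mathbf e_1$. ∎

**Proof of Corollary 4.2.** Statement 3 gives $V>0$ on $(0,1)$ for all the weights in question. Statement 2 follows from Theorem 4.4(1). Statement 1 follows because (2) and (4) give $F(\mathbf u)-F(\mathbf e_1)\ge\sum_{j=2}^mV(p_{1j})$.

For the converses, apply Theorems 4.2 and 4.4(2) to $\mathbf w=(c,1,0,\dots,0)$. Finally, statement 3 holds for all $c>1$ exactly when $g(p)+g(1-p)\ge1$ for all $p$. ∎

**Proof of Corollary 4.3.** Set $f_\theta(\mathbf x)=(1-\theta)\mathbf e_{y(\mathbf x)}+\theta f(\mathbf x)$. Inequalities (6) and (7) remain valid when $w_2=0$. Together with bounded convergence, they give

$$\tilde R(f)-\tilde R^\circ\ge\tilde R(f)-\lim_{\theta\to0}\tilde R(f_\theta)\ge\Delta R(f).$$

For one input with $w_3=0$, (8) gives $F^\circ=w_2$. As the prediction tends to $(p,1-p,0,\dots,0)$, the ratio $(\tilde R-\tilde R^\circ)/R$ tends to $V(p)/g(p)$. Its infimum over $0<p<1$ is $w_1-\kappa w_2$. ∎

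## Appendix D: Proof of Theorem 4.5

Given a graph $G$ and an integer $K\ge3$ not exceeding its number of vertices, deciding whether $G$ has a $K$-clique is NP-hard [12]. We add a disjoint $(K-1)$-clique, which does not change the answer. We will construct losses that have the required property exactly when $G$ has no $K$-clique.

**Encoding the graph.** Assign the first primes $\pi_1,\pi_2,\dots$ to the vertices. The largest of them, $N\ge5$, is polynomial in the size of $G$. Let

$$Q=\Big\{\frac{\pi_a}{\pi_a+\pi_b}: a,b\text{ adjacent}\Big\}\subset\Big[\frac1N,1-\frac1N\Big].$$

Put $\rho=1/(100N^4)$ and $\Lambda=(K^2+1)/\rho$, and define

$$U(p)=\min\big\{\Lambda\operatorname{dist}(p,Q)-1,\ 5N^2K^2\min(p,1-p)\big\}.$$

This function is piecewise linear and $\Lambda$-Lipschitz. It satisfies $U(p)=U(1-p)$, $U(0)=0$ and $U\ge-1$, with $U=-1$ on $Q$. For $\mathbf u\in\mathcal U^\circ$, let $E(\mathbf u)=\sum_{i<j}U(p_{ij})$.

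**Claim.** If $\mathbf u$ is proportional to the primes of a $K$-clique, then $E(\mathbf u)=-\binom K2$. If $G$ has no $K$-clique, then $E\ge-\binom{K-1}2$ on $\mathcal U^\circ$.

The first assertion is immediate. For the second, call $i,j$ *close* if $\operatorname{dist}(p_{ij},Q)<\rho$. Pairs that are not close have $U(p_{ij})\ge0$. Close pairs have $p_{ij}\in[\frac1{2N},1-\frac1{2N}]$, so their coordinates differ by a factor of at most $2N$. There are three cases.

*Case 1: for some distinct $i,j,l$, the pairs $i,j$ and $j,l$ are close but $i,l$ is not.* Then $u_i$ and $u_l$ differ by a factor of at most $4N^2$, so $\min(p_{il},p_{li})\ge1/(5N^2)$. Hence $U(p_{il})\ge K^2$ and $E(\mathbf u)>0$.

*Case 2: closeness partitions $[K]$ into at least two classes.* Then at most $\binom{K-1}2$ pairs are close, and the bound follows.

*Case 3: all pairs are close.* The map $p\mapsto\log\frac p{1-p}$ is $4N$-Lipschitz on $[\frac1{2N},1-\frac1{2N}]$. So $\log(u_i/u_j)$ is within $1/(25N^3)$ of $\log r_{ij}$, where $r_{ij}$ is the ratio of the primes of two adjacent vertices. For distinct $i,j\ge2$,

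$$\Big|\log\frac{r_{i1}}{r_{ij}r_{j1}}\Big|\le\frac3{25N^3}<\log(1+N^{-3}).$$

The fraction on the left is a ratio of positive integers not exceeding $N^3$, so it equals $1$.

Write $r_{i1}=\pi_{a_i}/\pi_{b_i}$. Then $\pi_{a_i}\pi_{b_j}/(\pi_{b_i}\pi_{a_j})=r_{ij}$ is a ratio of two distinct primes. By unique factorization, $(a_i,b_i)$ and $(a_j,b_j)$ agree in exactly one coordinate. If two of these pairs share a coordinate, any third pair must share it too, since it cannot match both of them in the other coordinate.

Say $b_2=\dots=b_K=b$; the other case is symmetric. Then $r_{ij}=\pi_{a_i}/\pi_{a_j}$, so $b,a_2,\dots,a_K$ is a $K$-clique. Thus Case 3 cannot occur, and the claim is proved.

**The losses.** We may assume that $\varepsilon\le1$ is rational, and we take $\varepsilon=1$ for part 1. Let

$$\sigma=\frac{\varepsilon}{K\Lambda},\qquad \mathbf w=\Big(1+\frac\sigma4,1,\dots,1\Big),\qquad g=\bar g+\frac\sigma2U,$$

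where $\bar g$ is a piecewise linear base function, chosen below, with all slopes at most $-1/K$. Then $g$ is a strictly decreasing base function, computable in polynomial time. On $\mathcal U^\circ$,

$$F(\mathbf u)=\sum_{i<j}[\bar g(p_{ij})+\bar g(p_{ji})]+\sigma E(\mathbf u)+\frac\sigma4\sum_{j\ge2}g(p_{1j}).\tag{9}$$

**Part 1.** Let $s=\frac2K+\sigma(1-\frac1K)\le1$. Let $\bar g$ interpolate linearly between

$$(0,1),\quad\Big(\frac1N,\frac{3s}4\Big),\quad\Big(1-\frac1N,\frac s4\Big),\quad(1,0).$$

Then $\bar g(p)+\bar g(1-p)\ge s$, with equality on $Q$. Also $F(\mathbf e_1)=K-1$ and $\binom K2s=K-1+\sigma(K-1)^2/2$.

If $G$ has a $K$-clique, the claim and (9) give a point with $F\le F(\mathbf e_1)-\sigma(K-1)/4$. Otherwise, they give $F\ge F(\mathbf e_1)+\sigma(K-1)/2$ on $\mathcal U^\circ$. For $2\le m<K$, the expression (2) is positive for every base function, since $B_m=(m-1)(K-m-1)\ge0$. Hence $\mathcal L$ is asymmetric exactly when there is no $K$-clique.

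Now replace $g$ by its Bernstein polynomial $p\mapsto\mathbb E\,g(X/d)$, where $X\sim\mathrm{Bin}(d,p)$. This polynomial has rational coefficients, the same endpoint values, and negative derivative on $[0,1]$. Since $g$ is $(N+1)$-Lipschitz, the uniform error is at most $(N+1)/(2\sqrt d)$. A polynomially large $d$ makes it at most $\sigma/(5(K+1))$. Then $F$ changes by at most $\sigma(K-1)/5$ and $F(\mathbf e_1)$ is unchanged, so the answer is preserved.

**Part 2.** Let $\bar g(p)=1-p$. The slopes of $g$ are within $\varepsilon/6$ of $-1$, so $\kappa\le(6+\varepsilon)/(6-\varepsilon)\le1+\varepsilon$. Put $F_0=\binom K2-\sigma\binom{K-1}2$.

As $\mathbf u\to\mathbf e_1$ within $\mathcal U^\circ$, each $U(p_{1j})$ tends to $0$, so $\liminf F\ge F_0$. The limit is $F_0$ when $(u_2,\dots,u_K)$ stays proportional to the primes of the added $(K-1)$-clique.

If $G$ has a $K$-clique, then (9) gives $F^\circ\le F_0-3\sigma(K-1)/4$. No minimizing sequence then tends to $\mathbf e_1$. Otherwise, $F\ge F_0+\frac\sigma4\sum_{j\ge2}g(p_{1j})$ and $F^\circ=F_0$, so every minimizing sequence tends to $\mathbf e_1$. ∎

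## Appendix E: Proofs for Section 4.6

**Proof of Corollary 4.4.** In both families, $|f(x)|$ is a constant or strictly monotone function of $(x-\gamma)^2$. Moreover,

$$(1-x-\gamma)^2-(x-\gamma)^2=(2\gamma-1)(2x-1).$$

The derivative of $g(p)+g(1-p)$ is a positive multiple of $|f(1-p)|-|f(p)|$. On $(1/2,1]$, it therefore has the sign of $|f(0)|-|f(1)|$. In part 1, this gives $g(p)+g(1-p)\ge1$, and Corollary 4.2 applies. In part 2, it shows that $g$ is centered.

In part 3, we have $\kappa\le3$, so it suffices to prove $\delta\le1/3$. If $|f(0)|\le|f(1)|$, then $\delta=0$. Otherwise, write $|f(x)|=A+B(x-\frac12-d)^2$, where $Bd>0$. Integration gives

$$\delta=1-2g(\tfrac12)=\frac{Bd}{2Z},\qquad Z=\int_0^1|f|=A+B\Big(d^2+\frac1{12}\Big).$$

If $B>0$, the hypothesis gives $2A\ge B(d+\frac12)^2$. Then $2Z-3Bd\ge B(3d^2-2d+\frac5{12})>0$.

If $B<0$, it gives $2A\ge3|B|(|d|+\frac12)^2$. Then $2Z-3Bd\ge|B|(d^2+\frac7{12})>0$. ∎

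**Proof of Theorem 4.6.** Let $L=\lambda\mathcal L_{TS}+\mu\mathcal L$ and $J(\mathbf u)=\sum_iw_iL(\mathbf u,i)$. Then

$$J=\lambda H+\frac{\mu F}{K-1},\qquad H(\mathbf u)=\sum_ic_ih(u_i).$$

Let $J^\circ$ be the infimum of $J$ over $\mathcal U^\circ$. Integrating along $\mathbf u^\theta$ gives

$$H(\mathbf u)-H(\mathbf e_1)=\int_0^1\sum_{j\ge2}u_j\big[c_jh'(u_j^\theta)-c_1h'(u_1^\theta)\big]\,d\theta\ge s_h(1-u_1).$$

Suppose that $u_1$ is a largest coordinate, so $u_1\ge1/K$. Using $p_{j1}\ge u_j$ and the concavity of $x\mapsto x/(u_1+x)$, we obtain

$$1-u_1\le\sum_{j\ge2}p_{j1}\le\frac{1-u_1}{u_1+(1-u_1)/(K-1)}\le\frac K2(1-u_1).$$

Since $V(p_{1j})\ge s_gp_{j1}$, these bounds and (6) give

$$J(\mathbf u)-J^\circ\ge J(\mathbf u)-\lim_{\theta\to0}J(\mathbf u^\theta)\ge\Gamma(1-u_1).$$

If instead $u_j$ is largest for some $j\ne1$, exchange $u_1$ and $u_j$. This lowers $J$ by $(w_1-w_j)[L(\mathbf u,1)-L(\mathbf u,j)]$. By monotonicity of $g$ and $h$, it follows that

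$$J(\mathbf u)-J^\circ\ge\Gamma(1-u_j)+\frac{\mu(w_1-w_j)}{K-1}\big[g(p_{1j})-g(p_{j1})\big].$$

For $\Gamma>0$, both terms are nonnegative, and the bracket tends to $1$ as $u_j\to1$. The right side is therefore bounded away from zero. Along a minimizing sequence, $u_1$ is thus eventually the largest coordinate, and $u_1\to1$.

Under the additional hypotheses, $s_h=c_2h'(0)-c_1h'(1)$. Also $s_g=-V'(1)$, because $V$ is convex with $V(1)=0$. Along $\mathbf u=(1-(K-1)x,x,\dots,x)$, we then have

$$J(\mathbf u)=J_0+(K-1)\Gamma x+o(x)\qquad(x\downarrow0),$$

where $J_0$ is the limit along this path. Since $g$ is centered, the path minimizes every $P_{ij}$ with $i,j\ge2$. Hence $\liminf J\ge J_0$ as $\mathbf u\to\mathbf e_1$ within $\mathcal U^\circ$. If $\Gamma<0$, then $J^\circ<J_0$, and no minimizing sequence tends to $\mathbf e_1$. ∎
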